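\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\I}{\mathbb{I}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CB}{\mathcal{CB}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\Kb}{\overline{K}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\dd}{\,\mathrm{d}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Sharp $L\log L$ Threshold for Mean and Expectile Regression via
Empirical Checkerboard and Bernstein Approximations of Resolution
$\lfloor n^s\rfloor$, $s<\frac12$}
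\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sch\"arer and Trutschnig estimate the conditional distributions of a pair
$(X,Y)$ with continuous marginals $F,G$ by plugging the empirical marginals into
a checkerboard or Bernstein approximation of the empirical copula with resolution
$\lfloor n^s\rfloor$, $0<s<\frac12$. Their theorems on mean and expectile
regression assume that the estimated distributions are uniformly integrable,
which they verify for bounded $Y$. We determine how far boundedness can be
relaxed. If $\E(|Y|\log^+|Y|)<\infty$, then for every copula the assumption
holds, and the estimators are strongly consistent, at almost every point. For
\emph{every} other continuous $G$ with finite mean we construct a copula with a
continuous Markov kernel such that the regression function is constant, yet the
estimators are almost surely unbounded at \emph{every} $x$ with $0<F(x)<1$. If
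the resolution instead runs through a suitable sparse set of values, a first
moment suffices almost everywhere. Finally, for resolution $\lfloor n^s\rfloor$,
continuous kernels, uniformly integrable conditional distributions and
$\E|Y|^p<\infty$ with $p>1$, the largest possible Hausdorff dimension of the set
of levels $F(x)$ at which consistency fails is $1/p$ for checkerboard and
$\max\{2/p-1,0\}$ for Bernstein approximations.
\end{abstract}

{\small\textit{2020 MSC}: 62G08, 62G20, 62H05, 28A78}

\section{Introduction}

The regression function of a response $Y$ on a covariate $X$ is defined as soon
as $\E|Y|<\infty$, so one would like a nonparametric estimator to recover it
under this condition alone. For local averages this question has a long history.
Strong laws for the Nadaraya--Watson estimator were studied by \citet{kozek98},
and \citet{walk08} showed that nearest neighbour estimates with a suitable number
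of neighbours are strongly consistent at almost every point for every integrable
response. Counterexamples such as those of \citet{olshen07} for tree-structured
partitions of the square and of \citet{gyorfi26} for the mean squared error of
nearest neighbours in metric spaces exploit the geometry of the covariate space.

A different route to regression is to estimate the copula and the marginals
separately. It was taken semiparametrically by \citet{noh13} and, with Bernstein
polynomials, by \citet{janssen16}. For uniform marginals, \citet{kaiser25} proved
strong consistency of checkerboard regression for every bivariate copula. On the
unit square, \citet{ansari26} recently obtained rates for the checkerboard
estimator in integrated metrics, assuming Lipschitz kernels.

Our starting point is the work of \citet{schaerer26} on general continuous
marginals. For copulas with a continuous Markov kernel and resolution
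$N=\lfloor n^s\rfloor$, $0<s<\frac12$, they show that the empirical checkerboard
and Bernstein approximations estimate the conditional distribution functions
uniformly. They deduce consistency of mean and expectile regression (their
Theorems 5.3 and 5.7) at those points at which the \emph{estimated} distributions
are uniformly integrable. This \emph{regularity assumption} (their Assumption
5.1) concerns the estimator rather than the model, and it is verified there for
bounded $Y$.

To see what is at stake for unbounded $Y$, suppose that $N$ divides $n$. The
checkerboard estimator of the mean then cuts the ordered responses into $N$
blocks, replaces each response by the mean of its block, and only afterwards
averages locally in $x$. A response that barely enters the top block is thereby
promoted to the mean of that block, which may be far larger. Extremes observed
elsewhere can thus leak into the estimate at $x$.

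We determine the exact cost of this leakage. The following statements refer to
mean and expectile regression, to continuous marginals and, except in 3, to
$N=\lfloor n^s\rfloor$ with $0<s<\frac12$.
\begin{enumerate}
\item If $\E(|Y|\log^+|Y|)<\infty$, then for both approximations and every
copula, the regularity assumption and strong consistency hold at almost every
point (Theorem~\ref{thm:ae}).
\item For every integrable response distribution violating this condition, there
is a copula for which both fail at every $x$ with $0<F(x)<1$
(Theorem~\ref{thm:div}). Its Markov kernel is continuous and arbitrarily close to
that of independence, the true conditional distributions are uniformly
integrable, and the regression function is constant.
\item For $0<s_0<s<\frac12$ there is a resolution sequence between $n^{s_0}/2$
and $n^s$ for which $\E|Y|<\infty$ suffices in 1 (Theorem~\ref{thm:ae}).
\item For continuous kernels, uniformly integrable conditional distributions and
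$\E|Y|^p<\infty$, $p>1$, the exceptional levels $F(x)$ form a set of Hausdorff
dimension at most $1/p$ (checkerboard) or $\max\{2/p-1,0\}$ (Bernstein), and both
bounds are attained (Theorem~\ref{thm:dim}). In this class the Bernstein
estimator has no exceptional level in $(0,1)$ if $p>2$, whereas the checkerboard
estimator can fail on a dense $G_\delta$-set for arbitrarily light unbounded
tails (Proposition~\ref{prop:light}).
\end{enumerate}
Statement 2 does not contradict the theorems of \citet{schaerer26}. It shows
that their regularity assumption cannot be dropped and may hold at no interior
point.

The idea that $L\log L$ should be the threshold comes from two classical results.
\citet{blackwell63} showed that almost sure convergence of nonnegative random
variables with a non-integrable supremum can be destroyed by a suitable
conditional expectation, and $L\log L$ characterizes local integrability of the
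Hardy--Littlewood maximal function \citep{stein69}. These results do not give
ours. Here the conditioning has to come from a continuous kernel, and divergence
has to survive both averaging in $x$ and sampling. Sampling does change the
answer: a sample sees only part of the tail, and statement 3 rests on this fact.

Section~\ref{sec:notation} puts both approximations into one formula and provides
two auxiliary estimates. Section~\ref{sec:ae} proves almost everywhere
consistency, Section~\ref{sec:div} constructs the counterexamples, and
Section~\ref{sec:moments} applies both techniques to higher moments.

\section{Notation and Preliminaries}\label{sec:notation}

We mostly keep the notation of \citet{schaerer26}. Let $\I=[0,1]$, let $\lambda$
be Lebesgue measure, and put $I_1^N=[0,\frac1N]$,
$I_i^N=(\frac{i-1}N,\frac iN]$ for $2\le i\le N$, and
$I_0^N=I_{N+1}^N=\emptyset$. The pair $(X,Y)$ has distribution function $H$,
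continuous marginals $F,G$ and copula $A$, with doubly stochastic measure
$\mu_A$. We write $G^-$ for the quantile function of $G$ and $\Gb=1-G$. We fix a
Markov kernel $K_A$ of $A$ that gives no mass to $\{0,1\}$. If
$(x,v)\mapsto K_A(x,[0,v])$ can be chosen continuous on $\I^2$, we take that
version and call the kernel continuous. The conditional distributions of $Y$ are
given by
\[
K_H(x,(-\infty,y])=K_A(F(x),[0,G(y)]).
\]

For an i.i.d.\ sequence $(X_1,Y_1),(X_2,Y_2),\dots$ from $H$, let $F_n,G_n$ be
the empirical marginals, $\Gb_n=1-G_n$, and let $E_n$ be the bilinearly
interpolated empirical copula. Thus $\mu_{E_n}$ spreads mass $\frac1n$ uniformly
over each square of side $\frac1n$ with upper right corner
$(F_n(X_i),G_n(Y_i))$. The symbol $\Sm_N$ stands for either the checkerboard
approximation $\CB_N$ or the Bernstein approximation $\B_N$; their kernels are
recalled in eq.~\eqref{eq:rep}. A non-random sequence $N(n)\to\infty$ is
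\emph{admissible} if $N(n)\le n^s$ for some $s<\frac12$ and all large $n$. The
estimator of $K_H(x,\cdot)$ is the finitely supported probability measure
$\nu_n^x$ with
\[
\nu_n^x((-\infty,y])=K_{\Sm_{N(n)}(E_n)}(F_n(x),[0,G_n(y)]).
\]
Its mean is denoted by $r_n(x)$. For $\alpha\in(0,1)$, its $\alpha$-expectile
$e_{n,\alpha}(x)$ is the solution $e$ of
\begin{equation}\label{eq:expectile}
\alpha\int(y-e)_+\dd\nu_n^x(y)=(1-\alpha)\int(e-y)_+\dd\nu_n^x(y).
\end{equation}

Replacing $X$ by $F(X)$ and $x$ by $F(x)$ almost surely leaves $\nu_n^x$
unchanged. \emph{From now on we therefore assume that $X$ is uniform on $\I$.}
For general $F$, every statement about $x\in(0,1)$ is a statement about the level
$F(x)$. Note also that replacing $Y$ by $-Y$ reflects $\nu_n^x$, because both
approximations commute with the flip $v\mapsto1-v$.

\begin{definition}\label{def:points}
Let $x\in(0,1)$.
\begin{enumerate}
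\item[(a)] $x$ is a \emph{point of consistency} if, almost surely, the sequence
$(\nu_n^x)_n$ is uniformly integrable and converges weakly to $K_H(x,\cdot)$.
\item[(b)] $x$ is a \emph{point of divergence} if there is a non-random sequence
of sample sizes along which, almost surely, $|r_n(x)|\to\infty$ and
$|e_{n,\alpha}(x)|\to\infty$ for all $\alpha\in(0,1)$.
\end{enumerate}
We call $H$ \emph{tame} if $K_A$ is continuous and the family
$\{K_H(x,\cdot):x\in\I\}$ is uniformly integrable.
\end{definition}

The uniform integrability in (a) is the regularity assumption, read pathwise.
Condition (a) amounts to convergence in the Wasserstein distance $W_1$, and it
implies strong consistency of $r_n(x)$ and of all $e_{n,\alpha}(x)$. Indeed, the
difference of the two sides of eq.~\eqref{eq:expectile} is $1$-Lipschitz in the
measure with respect to $W_1$, and it decreases in $e$ at rate at least
$\min\{\alpha,1-\alpha\}$. At a point of divergence the regularity assumption
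fails almost surely, and the estimators are not even bounded in probability.

Throughout, $C$ denotes finite constants that do not depend on $n$ or $k$. For
$k\in\N=\{1,2,\dots\}$ we put
\[
q_k=\inf\{y\ge0:\Gb(y)\le2^{-k}\},
\]
so that for $y\ge0$ we have $y<q_k$ if and only if $\Gb(y)>2^{-k}$.

\subsection{Checkerboard and Bernstein Approximations}

For $t\ge0$ let $T(t)=(1-t,1]\cap\I$ and $\Kb_A(x,t)=K_A(x,T(t))$. Write
$p_{m,l}(z)=\binom mlz^l(1-z)^{m-l}$. For $t\in\I$ we define an exponent
$\theta$, weights $\pi_{N,i}$ and an auxiliary random variable $J=J_{N,t}$ as
follows:
\[
\begin{array}{llll}
\text{checkerboard:}&\theta=1,&\pi_{N,i}=\ind{I_i^N},&
J\in\{\lfloor Nt\rfloor,\lceil Nt\rceil\}\text{ with mean }Nt;\\[3pt]
\text{Bernstein:}&\theta=\frac12,&\pi_{N,i}=p_{N-1,i-1},&
J\sim\operatorname{Bin}(N,t).
\end{array}
\]
The symbols $\E_*$ and $\Prob_*$ refer to auxiliary variables, with the sample
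held fixed. By eqs.~(2.6) and (2.8) of \citet{schaerer26}, for every copula $A$,
\begin{equation}\label{eq:rep}
\Kb_{\Sm_N(A)}(x,t)=N\sum_{i=1}^N\pi_{N,i}(x)\,
\E_*\,\mu_A\bigl(I_i^N\times T(J/N)\bigr).
\end{equation}
The same formula with $[0,J/N]$ in place of $T(J/N)$ gives
$K_{\Sm_N(A)}(x,[0,t])$. In both cases
\begin{equation}\label{eq:J}
\E_*J=Nt,\qquad\operatorname{Var}_*J\le Nt,\qquad
\Prob_*(J\ge1)\ge\tfrac12\min\{1,Nt\},
\end{equation}
and in the checkerboard case also $\operatorname{Var}_*J\le1$.

For $2^k\le N<2^{k+1}$, the weights average over a window of width about
$h_k=2^{-\theta k}$. To make this precise, put
$\varphi_k(z)=h_k^{-1}\exp(-|z|/h_k)$ and
$(\varphi_k*f)(x)=\int_\I\varphi_k(x-a)f(a)\dd a$. If $x\in(0,1)$ is a Lebesgue
point of $f\in L^1(\I)$, then by \citet[Theorem I.1.25]{steinweiss71}
\begin{equation}\label{eq:leb}
(\varphi_k*|f-f(x)|)(x)\to0,\qquad\text{and hence}\qquad
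(\varphi_k*f)(x)\to2f(x).
\end{equation}

\begin{lemma}\label{lem:weights}
For every $x\in(0,1)$ there are $c_x,C_x\in(0,\infty)$ such that the following
holds for all large $k$.
\begin{enumerate}
\item[(a)] If $2^k\le N<2^{k+1}$, $|x'-x|\le2^{-k}$ and
$a\in I_{i-1}^N\cup I_i^N\cup I_{i+1}^N$, then
$N\pi_{N,i}(x')\le C_x\varphi_k(x-a)$.
\item[(b)] There is an $N$ with $2^k\le N<2^{k+1}$ such that
$N\pi_{N,i}(x')\ge c_x/h_k$ whenever $|x'-x|\le2^{-k}/8$ and $I_i^N$ meets
$[x-h_k/8,x+h_k/8]$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the checkerboard case, $\pi_{N,i}(x')\ne0$ forces $|x-a|\le3h_k$, which gives
(a). As $N$ increases, $Nx$ moves around the circle $\mathbb R/\mathbb Z$ in
steps of length $\min\{x,1-x\}\in(0,\frac12]$. So for large $k$ there is an
$N\in[2^k,2^{k+1})$ for which the fractional part of $Nx$ lies in
$[\frac14,\frac34]$. The interval $[x-h_k/8,x+h_k/8]$ is then contained in a
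single $I_i^N$, and (b) follows.

In the Bernstein case put $m=N-1$ and $l=i-1$. For $N,x',a$ as in (a),
\begin{equation}\label{eq:index}
\bigl||l-mx'|-N|x-a|\bigr|\le5
\qquad\text{and}\qquad\sqrt N\le Nh_k\le\sqrt{2N}.
\end{equation}
By Stirling's formula, uniformly for $z$ in compact subsets of $(0,1)$ and large
$m$, the quantity $\sqrt m\,p_{m,l}(z)$ is bounded above for all $l$ and bounded
away from zero for $|l-mz|\le\sqrt m$. Together with \eqref{eq:index} this gives
(b), for any $N\in[2^k,2^{k+1})$. For (a), let
$z_\tau=ze^\tau/(1-z+ze^\tau)$. Hoeffding's lemma \citep{hoeffding63} yields
\[
p_{m,l}(z)=p_{m,l}(z_\tau)\,e^{-\tau l}(1-z+ze^\tau)^m
\le p_{m,l}(z_\tau)\exp\bigl(-\tau(l-mz)+m\tau^2/8\bigr).
\]
Take $z=x'$ and $|\tau|=1/(Nh_k)\le N^{-1/2}$, with the sign of $l-mx'$. Then
$z_\tau$ stays in a compact subset of $(0,1)$, and \eqref{eq:index} gives
$Np_{m,l}(x')\le C\sqrt N\exp(-|x-a|/h_k)$. Since $\sqrt N\le\sqrt2/h_k$, this
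proves (a).
\end{proof}

\subsection{The Empirical Copula}

In the tails we need multiplicative error bounds. Given an admissible sequence,
fix $s'\in(s,\frac12)$ and put $\delta_n=n^{-s'}$, so that $N(n)\delta_n\to0$.
For a rectangle $R\subseteq\I^2$, that is, a product of two intervals, let $R^+$
be its closed $\delta_n$-neighbourhood in $\I^2$ in the maximum norm.

\begin{lemma}\label{lem:emp}
Almost surely, the following holds for all large $n$.
\begin{enumerate}
\item[(a)] $\|F_n-F\|_\infty$, $\|G_n-G\|_\infty$ and $\|E_n-A\|_\infty$ are at
most $\delta_n/2$.
\item[(b)] $\mu_{E_n}(R)\le2\mu_A(R^+)+\delta_n^2$ and
$\mu_A(R)\le2\mu_{E_n}(R^+)+\delta_n^2$ for all rectangles $R$.
\item[(c)] $\Gb(y)\le2\Gb_n(y)+\delta_n^2$ for all $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
The three distances in (a) are almost surely $O(\sqrt{\log\log n/n})$, by the law
of the iterated logarithm and \citet{janssen12}.

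Let $P_n$ be the empirical measure of the points $(X_i,G(Y_i))$, $i\le n$. For
$\xi\sim\operatorname{Bin}(n,p)$ we have $\E2^\xi\le e^{np}\le4^{np}$ and
$\E4^{-\xi}\le e^{-3np/4}\le2^{-np}$. By Markov's inequality, each of the events
$\{\xi\ge2np+z\}$ and $\{np\ge2\xi+z\}$ has probability at most $2^{-z}$. Apply
this with $z=7\log_2n$ to the at most $(n+1)^4$ closed rectangles with vertices
in $\{0,\frac1n,\dots,1\}^2$, and use the Borel--Cantelli lemma. Approximating an
arbitrary rectangle by these from outside and inside changes its $\mu_A$-measure
by at most $4/n$. Since $\log n/n=o(\delta_n^2)$, almost surely for all large $n$
and all $R$,
\[
P_n(R)\le2\mu_A(R)+\delta_n^2,\qquad\mu_A(R)\le2P_n(R)+\delta_n^2.
\]
The choice $R=\I\times(G(y),1]$ gives (c). By (a), the square that $\mu_{E_n}$
assigns to the $i$-th observation lies within distance $\delta_n$ of
$(X_i,G(Y_i))$. Hence $\mu_{E_n}(R)\le P_n(R^+)$ and
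$P_n(R)\le\mu_{E_n}(R^+)$, which gives (b).
\end{proof}

All pathwise arguments below take place on the event of Lemma~\ref{lem:emp}.

\section{Almost Everywhere Consistency of the Empirical Approximations}
\label{sec:ae}

For $0<s_0<s<\frac12$ let $\kappa_1=1$ and
$\kappa_{l+1}=\lceil\kappa_ls/s_0\rceil$, and define the \emph{sparse resolution}
\[
N_{s_0,s}(n)=\max\{2^{\kappa_l}:2^{\kappa_l}\le n^s\}\qquad(n^s\ge2).
\]
If $N_{s_0,s}(n)=2^k$, then $n^s<2^{ks/s_0+1}$, and therefore
\begin{equation}\label{eq:sparse}
n^{s_0}/2\le N_{s_0,s}(n)\le n^s .
\end{equation}
The main result of this section needs no assumption on the copula.

\begin{theorem}\label{thm:ae}
Let $G$ be continuous, let $A$ be any copula, and suppose that either
\begin{enumerate}
\item[(i)] $\E(|Y|\log^+|Y|)<\infty$ and $N(n)$ is admissible, or
\item[(ii)] $\E|Y|<\infty$ and $N(n)=N_{s_0,s}(n)$.
\end{enumerate}
Then, for both approximations, $\lambda$-almost every $x\in(0,1)$ is a point of
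consistency.
\end{theorem}

We first prove weak convergence, then derive a pointwise criterion for uniform
integrability, and finally verify the criterion almost everywhere. In the rest of
the section $\E|Y|<\infty$ and $N=N(n)$ is admissible. We write
$k(n)=\lfloor\log_2N(n)\rfloor$, $x_n=F_n(x)$ and
\[
\rho_c(a)=\int(y-c)_+\,K_H(a,\mathrm dy)=\int_c^\infty\Kb_A(a,\Gb(y))\dd y.
\]
We call $x\in(0,1)$ a \emph{Lebesgue point of $H$} if
\begin{itemize}
\item $\rho_0(x)<\infty$ and $K_A(x,\{G(y)\})=0$ for all rational $y$, and
\item $x$ is a Lebesgue point of $\Kb_A(\cdot,t)$ for all rational $t\in\I$ and
of $\rho_c$ for all $c\in\N$.
\end{itemize}
By disintegration and Lebesgue's differentiation theorem, almost every $x$ has
these properties. If $H$ is tame, the kernel has no atoms and all these functions
are continuous, so every $x\in(0,1)$ has them.

\begin{lemma}\label{lem:weak}
If $x$ is a Lebesgue point of $H$, then $\nu_n^x\to K_H(x,\cdot)$ weakly, almost
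surely.
\end{lemma}

\begin{proof}
Fix a rational $y$, and put $t=\Gb(y)$, $t_n=\Gb_n(y)$ and $J=J_{N,t_n}$. By
eq.~\eqref{eq:rep} and Lemma~\ref{lem:emp}(a),
\[
\nu_n^x((y,\infty))=\E_*\Phi_n(J/N)+O(N\delta_n),\qquad
\Phi_n(t')=N\sum_{i=1}^N\pi_{N,i}(x_n)\int_{I_i^N}\Kb_A(a,t')\dd a.
\]
Lemma~\ref{lem:weights}(a) and eq.~\eqref{eq:leb} give
$\Phi_n(t')\to\Kb_A(x,t')$ for all rational $t'\in\I$. The functions $\Phi_n$
are nondecreasing with values in $\I$, the function $\Kb_A(x,\cdot)$ is
continuous at $t$, and $J/N\to t$ in $\Prob_*$-probability by \eqref{eq:J}. Hence
$\nu_n^x((y,\infty))\to\Kb_A(x,t)=K_H(x,(y,\infty))$ for every rational $y$.
\end{proof}

Let $\mathcal K$ be the set of positive values of $k(n)$. For $k\in\mathcal K$,
let $n_k$ be the last $n$ with $k(n)=k$, and put
\[
b_k=h_k\int_0^{q_k}\Gb(y)^{1-\theta}\dd y,\qquad
m_k=\E(\min\{Y,n_k\}-q_k)_+=\int_{\{q_k\le y\le n_k\}}\Gb(y)\dd y.
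\]
The first quantity measures the effect of smoothing below the top block, the
second the effect of the top block itself. The upper limit $n_k$ reflects that
only part of the tail is observed while a resolution is in use.

\begin{proposition}\label{prop:crit}
There are non-random functions $w_k\ge0$ on $\I$, $k\in\mathcal K$, with
$\int_\I w_k\dd\lambda\le40(b_k+m_k)$, such that
\begin{equation}\label{eq:UI}
\lim_{c\to\infty}\limsup_{n\to\infty}\int(y-c)_+\dd\nu_n^x(y)=0
\quad\text{almost surely}
\end{equation}
at every Lebesgue point $x$ of $H$ with
$\sum_{k\in\mathcal K}(\varphi_k*w_k)(x)<\infty$. In the Bernstein case, if
$\int_0^\infty\Gb(y)^{1/2}\dd y<\infty$, then \eqref{eq:UI} holds at every
Lebesgue point of $H$.
\end{proposition}

\begin{proof}
Let $Z\ge1$ be an auxiliary variable with $\Prob_*(Z\ge z)=z^{-2}$ for $z\ge1$,
so that $\E_*Z=2$. For $c\ge0$ define
\begin{align*}
\beta_{k,c}(a)&=\int_{\{c\le y<q_k\}}\E_*\Bigl[
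\Kb_A\bigl(a,\Gb(y)+4h_k\Gb(y)^{1-\theta}Z\bigr)-\Kb_A\bigl(a,\Gb(y)\bigr)
\Bigr]\dd y,\\
D_k(a)&=10\cdot2^k\,\E_*\Kb_A(a,2^{1-k}Z).
\end{align*}
Since $\int_\I\Kb_A(a,t)\dd a=\min\{t,1\}$, these nonnegative functions satisfy
\begin{equation}\label{eq:masses}
\int_\I\beta_{k,c}\dd\lambda\le8h_k\int_{\{c\le y<q_k\}}\Gb(y)^{1-\theta}\dd y,
\qquad\int_\I D_k\dd\lambda\le40.
\end{equation}
So $w_k=\beta_{k,0}+m_kD_k$ obeys the asserted bound. Now let $x$ be a Lebesgue
point of $H$, let $n$ be large, and put $k=k(n)$.

\emph{Step 1: removing the empirical copula.} Since $\delta_n<1/N$,
Lemma~\ref{lem:emp}(b) gives, for $j\ge1$,
\[
\mu_{E_n}\bigl(I_i^N\times T(j/N)\bigr)\le
2\int_{I_{i-1}^N\cup I_i^N\cup I_{i+1}^N}
\Kb_A\bigl(a,\tfrac{j+1}N\bigr)\dd a+\frac j{N^2}.
\]
For $j=0$ the left side vanishes. Insert this into eq.~\eqref{eq:rep} and use
Lemma~\ref{lem:weights}(a). With $t_n=\Gb_n(y)$ and $J=J_{N,t_n}$ we obtain
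\begin{equation}\label{eq:step1}
\nu_n^x((y,\infty))\le\Gb_n(y)+6C_x(\varphi_k*\Xi_y)(x),\qquad
\Xi_y(a)=\E_*\Bigl[\ind{\{J\ge1\}}\Kb_A\bigl(a,\tfrac{J+1}N\bigr)\Bigr].
\end{equation}

\emph{Step 2: the range $0\le y<q_k$.} Put $t=\Gb(y)>2^{-k}$ and
$\sigma=h_kt^{1-\theta}\ge2^{-k}$. We have $t_n\le t+2^{-k}\le2t$, so
$\operatorname{Var}_*(J/N)\le2\sigma^2$ for both approximations. By Chebyshev's
inequality, $|J/N-t_n|$ is stochastically dominated by $2\sigma Z$. Since
$(J+1)/N\le t+2\sigma+|J/N-t_n|$ and $Z\ge1$, we get
\[
\Xi_y(a)\le\E_*\Kb_A(a,t+4\sigma Z).
\]

\emph{Step 3: the range $y\ge q_k$.} Here $t_n\le2^{1-k}$. Thus $Nt_n\le4$ and
$\E_*J^2\le5Nt_n$, which gives $\Prob_*(J\ge j)\le5Nt_n\Prob_*(Z\ge j)$ for all
$j\in\N$. Summation by parts yields $\E_*\psi(J)\le5Nt_n\E_*\psi(Z)$ for every
nondecreasing $\psi$ with $\psi(0)=0$. Take $\psi(z)=\Kb_A(a,2^{1-k}z)$. Since
$(j+1)/N\le2^{1-k}j$ for $j\ge1$, it follows that
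\[
\Xi_y(a)\le\Gb_n(y)D_k(a).
\]

\emph{Step 4: integration over $y$.} As $\E|Y|<\infty$, almost surely
$\max_{i\le n}Y_i\le n\le n_k$ for all large $n$. Consequently
\[
\int_{q_k}^\infty\Gb_n(y)\dd y=\frac1n\sum_{i=1}^n(Y_i-q_k)_+\le
M_k:=\sup_{l\ge1}\frac1l\sum_{i=1}^l(\min\{Y_i,n_k\}-q_k)_+ .
\]
Integrating \eqref{eq:step1} over $y\ge c\in\N$ and using Steps 2 and 3 gives
\begin{multline}\label{eq:four}
\int(y-c)_+\dd\nu_n^x(y)\le\frac1n\sum_{i=1}^n(Y_i-c)_+\\
+6C_x\Bigl[(\varphi_k*\rho_c)(x)+(\varphi_k*\beta_{k,c})(x)
+M_k(\varphi_k*D_k)(x)\Bigr].
\end{multline}
As $n\to\infty$, the sample mean tends to $\E(Y-c)_+$ and
$(\varphi_k*\rho_c)(x)$ tends to $2\rho_c(x)$. Both limits vanish as
$c\to\infty$. Doob's maximal inequality for the reversed martingale of sample
means gives, for $\varepsilon>0$,
\begin{equation}\label{eq:doob}
\Prob\bigl(M_k(\varphi_k*D_k)(x)>\varepsilon\bigr)\le
\varepsilon^{-1}m_k(\varphi_k*D_k)(x).
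\end{equation}
Suppose that $\sum_k(\varphi_k*w_k)(x)<\infty$. Then
$(\varphi_k*\beta_{k,c})(x)\to0$, and the right side of \eqref{eq:doob} is
summable. By the Borel--Cantelli lemma the last term in \eqref{eq:four} tends to
zero almost surely, and \eqref{eq:UI} follows.

In the Bernstein case, $\varphi_k\le1/h_k=2^{k/2}$ and \eqref{eq:masses} give
$(\varphi_k*\beta_{k,c})(x)\le8\int_c^\infty\Gb(y)^{1/2}\dd y$ for all $k$, as
well as
\[
\sum_km_k(\varphi_k*D_k)(x)\le
40\int_0^\infty\sum_{k:\,\Gb(y)\le2^{-k}}2^{k/2}\,\Gb(y)\dd y
\le160\int_0^\infty\Gb(y)^{1/2}\dd y.
\]
If the last integral is finite, \eqref{eq:UI} again follows from \eqref{eq:four}
and \eqref{eq:doob}.
\end{proof}

Each $\nu_n^x$ has finite support. Hence \eqref{eq:UI} for $(X,Y)$ and for
$(X,-Y)$ together imply that $(\nu_n^x)_n$ is uniformly integrable. Our moment
conditions and tameness are invariant under $Y\mapsto-Y$. In view of
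Lemma~\ref{lem:weak}, it thus suffices in what follows to control the set on
which \eqref{eq:UI} fails.

\begin{proof}[Proof of Theorem~\ref{thm:ae}]
We show that $\sum_{k\in\mathcal K}(b_k+m_k)<\infty$. Then
$\sum_k\varphi_k*w_k$ is integrable, hence finite almost everywhere, and
Proposition~\ref{prop:crit} applies. Summing a geometric series gives
\[
\sum_kb_k\le\int_0^\infty\Gb(y)^{1-\theta}\sum_{k:\,2^{-k}<\Gb(y)}2^{-\theta k}
\dd y\le4\int_0^\infty\Gb(y)\dd y<\infty.
\]
The range $q_k\le y<2^{k/2}$ contributes at most $2^{-k/2}$ to $m_k$, so
\[
\sum_km_k\le3+\int_1^\infty\Gb(y)\Lambda(y)\dd y,\qquad
\Lambda(y)=\#\{k\in\mathcal K:2^{k/2}\le y\le n_k\}.
\]
We always have $\Lambda(y)\le2\log_2y$, which settles case (i). In case (ii),
ineq.~\eqref{eq:sparse} gives $n_k\le2^{2k/s_0}$. So $\Lambda(y)$ is at most the
number of $\kappa_l$ in $[\frac{s_0}2\log_2y,\,2\log_2y]$. Since
$\kappa_{l+1}/\kappa_l\ge s/s_0$, this number is at most
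$1+\log(4/s_0)/\log(s/s_0)$, and a first moment suffices.
\end{proof}

\section{Everywhere Divergence of the Empirical Approximations}\label{sec:div}

We now show that, for the resolution $\lfloor n^s\rfloor$, not a single response
distribution can be added to those of Theorem~\ref{thm:ae}(i).

\begin{theorem}\label{thm:div}
Let $G$ be continuous with $\E|Y|<\infty$ and $\E(|Y|\log^+|Y|)=\infty$, and let
$\varepsilon>0$. There is an absolutely continuous copula $A$ with the following
properties.
\begin{enumerate}
\item[(i)] $H$ is tame. For every $x\in\I$, the distribution $K_H(x,\cdot)$ has
mean $\E Y$ and is within total variation distance $\varepsilon$ of the
distribution of $Y$.
\item[(ii)] For both approximations and every $s\in(0,\frac12)$, with
$N(n)=\lfloor n^s\rfloor$, every $x\in(0,1)$ is a point of divergence.
\end{enumerate}
\end{theorem}

The construction uses the pairwise disjoint bands
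$B_k=(1-2^{-k-2},1-2^{-k-3}]$ and the numbers
\[
\gamma_k=2^{-k}(1+q_{k+3}),\qquad a_k=\sum_{j=k}^{2k}2^{-j}q_j .
\]
We will concentrate the mass of $\I\times B_k$ above a set of covariate values of
measure $\ell_k$. On that set, the band contributes at most about
$\gamma_k/\ell_k$ to the true conditional mean, but at least about $a_k/\ell_k$
to the estimate at a resolution near $2^k$. If, for instance,
$\Gb(y)=1/(y\log^2y)$ for large $y$, then $\gamma_k$ is of order $k^{-2}$ and
$a_k$ is of order $k^{-1}$.

Whenever $\E|Y|<\infty$, we have
$\sum_j2^{-j}q_j=\int_0^\infty\sum_{j:\,2^{-j}<\Gb(y)}2^{-j}\dd y\le2\E|Y|$, and
therefore
\begin{equation}\label{eq:summable}
\sum_k\gamma_k<\infty\qquad\text{and}\qquad a_k\to0.
\end{equation}

\begin{lemma}\label{lem:construct}
Let $G$ be continuous with finite mean, let $\varepsilon>0$, and let
$\mathcal L\subseteq\N$ be infinite. For $k\in\mathcal L$ let
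$\Gamma_k\subseteq\I$ be a finite union of closed intervals with
$\ell_k=\lambda(\Gamma_k)>0$. Suppose that
\begin{equation}\label{eq:load}
\sum_{k\in\mathcal L}\frac{\gamma_k}{\ell_k}\ind{\Gamma_k}
\quad\text{converges uniformly on }\I.
\end{equation}
Then there is an absolutely continuous copula $A$ that has property (i) of
Theorem~\ref{thm:div}, has density at most $2$ on $\I\times[0,\frac12]$, and
satisfies
\begin{equation}\label{eq:band}
\mu_A(W\times B_k)\ge2^{-k-3}\,\frac{\lambda(W\cap\Gamma_k)-4^{-k}}{\ell_k}
\end{equation}
for all intervals $W\subseteq\I$ and all large $k\in\mathcal L$.
\end{lemma}

\begin{proof}
Normalizing a piecewise linear approximation of $\ind{\Gamma_k}$ from below
gives a continuous probability density $f_k$ on $\I$ such that
$f_k\le2\ell_k^{-1}\ind{\Gamma_k}$, and such that $f_k\ge\ell_k^{-1}$ on
$\Gamma_k$ outside a set of measure at most $4^{-k}$.

Since $G$ is continuous, $G^-$ is strictly increasing. So $1$ and $G^-$ are
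bounded and linearly independent in $L^2([\frac14,\frac12])$. Let $\chi_k$ be
their unique linear combination on $[\frac14,\frac12]$, extended by zero, with
\begin{equation}\label{eq:orth}
\int_\I(\ind{B_k}-\chi_k)\dd\lambda=\int_\I(\ind{B_k}-\chi_k)\,G^-\dd\lambda=0.
\end{equation}
On $B_k$ we have $G^-(\frac12)\le G^-\le q_{k+3}$, so
$\int_{B_k}(1+|G^-|)\dd\lambda\le C\gamma_k$. Writing
$\|g\|_G=\int_\I|g|(1+|G^-|)\dd\lambda$, we obtain
\begin{equation}\label{eq:chi}
\|\chi_k\|_\infty\le C\gamma_k,\qquad\|\ind{B_k}-\chi_k\|_G\le C\gamma_k,
\end{equation}
where $C$ depends only on $G$. By \eqref{eq:summable} and \eqref{eq:load}, the
series $\sum_{k\in\mathcal L}\gamma_k(f_k+1)$ converges uniformly. After removing
finitely many indices from $\mathcal L$, its sum is at most
$\min\{1,\varepsilon\}/C$. Define
\[
f_A(x,v)=1+\sum_{k\in\mathcal L}\bigl(f_k(x)-1\bigr)
\bigl(\ind{B_k}(v)-\chi_k(v)\bigr).
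\]
This function equals $f_k(x)$ for $v\in B_k$, $k\in\mathcal L$, lies in $[0,2]$
for $v\in[\frac14,\frac12]$, and equals $1$ elsewhere.

By \eqref{eq:chi}, the series converges in $\|\cdot\|_G$ uniformly in $x$, and
for each $v$ it converges uniformly in $x$. We may thus integrate termwise in
either variable. By $\int f_k\dd\lambda=1$ and \eqref{eq:orth}, $f_A$ is the
density of a copula $A$, each $f_A(x,\cdot)$ is a probability density, and
$\int f_A(x,v)G^-(v)\dd v=\E Y$ for every $x$. Let $K_A(x,\cdot)$ have density
$f_A(x,\cdot)$. Its image under $G^-$ is $K_H(x,\cdot)$, which therefore has mean
$\E Y$.

The map $x\mapsto f_A(x,\cdot)$ is continuous with respect to $\|\cdot\|_G$.
Hence $K_A$ is continuous and, the range of the map being compact, the
distributions $K_H(x,\cdot)$ are uniformly integrable. The total variation bound
follows from $\|f_A(x,\cdot)-1\|_G\le\varepsilon$. Finally,
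$\mu_A(W\times B_k)=2^{-k-3}\int_Wf_k\dd\lambda$ gives \eqref{eq:band}.
\end{proof}

The next lemma shows that the sample inherits the effect built into $A$.

\begin{lemma}\label{lem:diverge}
In the setting of Lemma~\ref{lem:construct}, suppose that every component of
$\Gamma_k$ has length at least $h_k$ and that $a_k/\ell_k\to\infty$ along
$\mathcal L$. Let $N(n)=\lfloor n^s\rfloor$ with $0<s<\frac12$. Then every
$x\in(0,1)$ that belongs to infinitely many $\Gamma_k$ is a point of divergence.
\end{lemma}

\begin{proof}
For each large $k\in\mathcal L$ with $x\in\Gamma_k$, take $N$ from
Lemma~\ref{lem:weights}(b). Let $n$ be the first sample size with $N(n)=N$; it
exists because $\lfloor n^s\rfloor$ takes every positive integer value. These
sample sizes are non-random, and $2^k\delta_n\to0$ along them. The estimates
below hold almost surely for all large $k$ of this kind. Put
$r_n^+=\int y_+\dd\nu_n^x(y)$ and $r_n^-=\int(-y)_+\dd\nu_n^x(y)$.

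\emph{The positive part.} Let $W=[x-h_k/16,x+h_k/16]$. Then
$\lambda(W\cap\Gamma_k)\ge h_k/16$, and \eqref{eq:band} gives
\[
\mu_A(W\times B_k)\ge2^{-k-8}h_k/\ell_k\ge2^{-2k-8}\ge2\delta_n^2.
\]
The set $(W\times B_k)^+$ is contained in $R=[x-h_k/8,x+h_k/8]\times T(1/N)$. So
Lemma~\ref{lem:emp}(b) yields $\mu_{E_n}(R)\ge2^{-k-10}h_k/\ell_k$. By
eq.~\eqref{eq:rep}, Lemma~\ref{lem:weights}(b) and \eqref{eq:J},
\[
\nu_n^x((y,\infty))\ge\tfrac12\min\{1,N\Gb_n(y)\}\,\frac{c_x}{h_k}\,\mu_{E_n}(R)
\ge\frac{2^{-11}c_x}{\ell_k}\min\{2^{-k},\Gb_n(y)\}.
\]
If $k\le j\le2k$ and $0\le y<q_j$, then $\Gb(y)>2^{-j}\ge2\delta_n^2$, and
Lemma~\ref{lem:emp}(c) gives $\Gb_n(y)\ge2^{-j}/4$. Using the smallest such $j$,
we find for all $y\ge0$ that
\[
\min\{2^{-k},\Gb_n(y)\}\ge\frac18\sum_{j=k}^{2k}2^{-j}\ind{\{y<q_j\}}.
\]
Integration over $y\ge0$ gives $r_n^+\ge2^{-14}c_xa_k/\ell_k\to\infty$.

\emph{The negative part.} The density bound implies $K_A(a,[0,t])\le2t$ for all
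$a,t\in\I$. By Lemma~\ref{lem:emp}(b), for $j\ge1$,
\[
\mu_{E_n}\bigl(I_i^N\times[0,j/N]\bigr)\le
2\cdot\frac3N\cdot\frac{2(j+1)}N+\frac1{N^2}\le\frac{25j}{N^2}.
\]
Hence $\nu_n^x((-\infty,y])\le25G_n(y)$ and
$r_n^-\le\frac{25}n\sum_{i\le n}|Y_i|$, which is almost surely bounded.

It follows that $r_n(x)=r_n^+-r_n^-\to\infty$. For $e=e_{n,\alpha}(x)$,
eq.~\eqref{eq:expectile} implies
$\alpha(r_n^+-e_+)\le(1-\alpha)(e_++r_n^-)$. Therefore
$e_+\ge\alpha r_n^+-(1-\alpha)r_n^-\to\infty$ as well.
\end{proof}

It remains to let the sets $\Gamma_k$ sweep across $\I$ infinitely often. The
failure of the $L\log L$ condition makes this possible.

\begin{proof}[Proof of Theorem~\ref{thm:div}]
Replacing $Y$ by $-Y$ if necessary, we may assume that
$\int_1^\infty\Gb(y)\log y\dd y=\infty$. Each $j$ lies in $[k,2k]$ for at least
$j/2$ values of $k$, so
\[
\sum_ka_k\ge\frac12\int_0^\infty\sum_{j:\,2^{-j}<\Gb(y)}j2^{-j}\dd y
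\ge\frac14\int_0^\infty\Gb(y)\log_2\frac1{\Gb(y)}\dd y=\infty.
\]
Here we kept only the first term of the inner sum, and used that
$\Gb(y)\le1/y$ for large $y$. For $m\in\N$ put
\[
\mathcal G_m=\{k\in\N:a_k\ge4^m(\gamma_k+2^{-k/2})\}.
\]
By \eqref{eq:summable} we have $\sum_{k\notin\mathcal G_m}a_k<\infty$, and hence
$\sum_{k\in\mathcal G_m}a_k=\infty$. Since $a_k\to0$, we can successively choose
finite sets $\mathcal L_m\subset\mathcal G_m$ with
$\max\mathcal L_m<\min\mathcal L_{m+1}$ and
\[
\Sigma_m:=\sum_{k\in\mathcal L_m}a_k\in[2^{m-1},2^m].
\]
For each $m$, divide $\I$ into closed intervals $\Gamma_k$, $k\in\mathcal L_m$,
with disjoint interiors and lengths $\ell_k=a_k/\Sigma_m$. Then
$\ell_k\ge2^m(\gamma_k+2^{-k/2})$, so for $k\in\mathcal L_m$
\[
\ell_k\ge2^{-k/2}\ge h_k,\qquad\gamma_k/\ell_k\le2^{-m},\qquad
a_k/\ell_k\ge2^{m-1}.
\]
For each $m$, every $x\in\I$ lies in one or two of these intervals. Thus
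\eqref{eq:load} holds for $\mathcal L=\bigcup_m\mathcal L_m$, and every $x$ lies
in infinitely many $\Gamma_k$. Lemma~\ref{lem:construct} provides a copula with
property (i), which depends neither on $s$ nor on the approximation.
Lemma~\ref{lem:diverge} gives (ii).
\end{proof}

Theorems~\ref{thm:ae} and~\ref{thm:div} combine into a characterization.

\begin{corollary}\label{cor:iff}
Let $G$ be continuous with finite mean, and let $N(n)=\lfloor n^s\rfloor$ with
$0<s<\frac12$. For either approximation the following are equivalent.
\begin{enumerate}
\item[(a)] $\E(|Y|\log^+|Y|)<\infty$.
\item[(b)] For every copula, almost every $x\in(0,1)$ is a point of consistency.
\item[(c)] For every copula for which $H$ is tame with a constant regression
function, $(r_n(x))_n$ is bounded in probability for at least one $x\in(0,1)$.
\end{enumerate}
\end{corollary}

\section{Consequences for Responses with Higher Moments}\label{sec:moments}

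For a continuous kernel and bounded $Y$, \citet{schaerer26} obtain consistency at
every point. One might expect the same for all tame distributions with
sufficiently many moments. We show that this is true for Bernstein and false for
checkerboard approximations. Let $\mathcal E$ be the set of all $x\in(0,1)$ that
are not points of consistency, and let $\dim$ denote Hausdorff dimension.

\subsection{The size of the exceptional set}

\begin{theorem}\label{thm:dim}
Let $1<p<\infty$. Put $d=1/p$ in the checkerboard case and $d=\max\{2/p-1,0\}$ in
the Bernstein case.
\begin{enumerate}
\item[(i)] If $H$ is tame, $\E|Y|^p<\infty$ and $N(n)$ is admissible, then
$\dim\mathcal E\le d$. In the Bernstein case with $p>2$, the set $\mathcal E$ is
empty.
\item[(ii)] If $d>0$, there is a tame $H$ with $\E|Y|^p<\infty$ and a constant
regression function such that, for $N(n)=\lfloor n^s\rfloor$ with any
$s\in(0,\frac12)$, the points of divergence form a set of dimension exactly $d$.
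\end{enumerate}
\end{theorem}

\begin{proof}
If $d>0$, then in both cases $p(1-\theta)<1$ and $2^{-k(1-1/p)}=h_k^{1-d}$.

(i) Every $x\in(0,1)$ is a Lebesgue point of $H$, and $\Gb(y)\le Cy^{-p}$ for
$y>0$. The assertion for $p>2$ is thus the last part of
Proposition~\ref{prop:crit}. The Bernstein bound for $p=2$ follows from the
bounds for $p<2$, so we may assume $d>0$. We have
$h_k\Gb(y)^{1-\theta}\le\Gb(y)$ for $0\le y<q_k$, and the reverse inequality for
$y\ge q_k$. Splitting the integral at $2^{k/p}$ gives
\begin{align*}
b_k+m_k&\le\int_0^\infty\min\{h_k\Gb(y)^{1-\theta},\Gb(y)\}\dd y\\
&\le Ch_k\int_0^{2^{k/p}}y^{-p(1-\theta)}\dd y+C\int_{2^{k/p}}^\infty y^{-p}\dd y
\le Ch_k^{1-d}.
\end{align*}
On each interval $[lh_k,(l+1)h_k]$, $l\in\mathbb Z$, the function
$\varphi_k*w_k$ varies by a factor of at most $\exp(1)$. Its integral over
$\mathbb R$ is at most $Ch_k^{1-d}$. Hence the set $\{\varphi_k*w_k>k^{-2}\}$
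meets at most $Ck^2h_k^{-d}$ of these intervals. By Proposition~\ref{prop:crit},
a point at which \eqref{eq:UI} fails belongs to infinitely many of these sets.
Since $\sum_kk^2h_k^{d'-d}<\infty$ for every $d'>d$, such points form a set of
dimension at most $d$. The same holds for $-Y$, which proves (i).

(ii) Let $k_1$ be large and $k_{m+1}=2^{k_m}$, and put
$\mathcal L=\{k_1,k_2,\dots\}$. Define $G$ by
\begin{equation}\label{eq:stairs}
G^-(v)=v+\sum_{m\ge1}z_m\ind{\{v>1-2^{-k_m-4}\}},\qquad v\in(0,1),
\end{equation}
with $z_m=2^{k_m/p}/k_m$. This function is left-continuous and strictly
increasing, so it is the quantile function of a continuous $G$, and
$q_j=G^-(1-2^{-j})$. Minkowski's inequality gives
$(\E|Y|^p)^{1/p}\le1+\sum_m1/k_m<\infty$. For $k=k_m\ge5$, eq.~\eqref{eq:stairs}
implies
\begin{equation}\label{eq:stairsbounds}
\gamma_k\le2^{-k}\Bigl(2+\sum_{1\le l<m}z_l\Bigr),\qquad
a_k\ge2^{-k-5}q_{k+5}\ge2^{-k-5}z_m.
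\end{equation}
With our choice of $z_m$ we get $\gamma_k\le k2^{-k}$ and
$a_k\ge2^{-5}h_k^{1-d}/k$. Still for $k=k_m$, put
\[
L_m=\lfloor h_k^{-d}/k^2\rfloor,\qquad
\Gamma_k=\bigcup_{i=0}^{L_m-1}\Bigl[\frac i{L_m},\frac i{L_m}+h_k\Bigr].
\]
Then $\ell_k=L_mh_k$ lies between $h_k^{1-d}/(2k^2)$ and $h_k^{1-d}/k^2$. Hence
$\gamma_k/\ell_k\le2k^32^{-k/p}$ is summable, and
$a_k/\ell_k\ge2^{-5}k\to\infty$. By Lemmas~\ref{lem:construct}
and~\ref{lem:diverge}, there is a tame $H$ with a constant regression function
for which every point of $(0,1)\cap\bigcap_m\Gamma_{k_m}$ is a point of
divergence.

We use the following bound \citep[Example 4.6]{falconer03}. Suppose that, in a
nested construction of closed intervals starting from $\I$, each interval of
level $m-1$ contains at least $P_m\ge2$ intervals of level $m$, separated by gaps
of at least $\eta_m$, where $0<\eta_{m+1}<\eta_m$. Then the limit set has
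dimension at least
\[
\liminf_{m\to\infty}\frac{\log(P_1\cdots P_{m-1})}{-\log(P_m\eta_m)}.
\]
At level $m$ we keep those components of $\Gamma_{k_m}$ that lie in an interval
of level $m-1$. With $h_{k_0}:=1$, each such interval contains at least
$h_{k_{m-1}}L_m-2$ components. Since $h_{k_{m-1}}\ge1/k_m$ and $k_1$ is large, we
may take $P_m=\lceil h_{k_{m-1}}L_m/2\rceil$ and $\eta_m=1/(2L_m)$. Then
\[
\log P_{m-1}\sim d\log(1/h_{k_{m-1}}),\qquad
-\log(P_m\eta_m)\le\log(4/h_{k_{m-1}}),
\]
so the dimension is at least $d$. By (i) it equals $d$.
\end{proof}

\subsection{Light tails}

For checkerboard approximations, boundedness of $Y$ cannot be replaced by any
strictly positive tail bound if consistency is required at every point.

\begin{proposition}\label{prop:light}
Let $\omega:[1,\infty)\to(0,1]$ be nonincreasing. There is a tame $H$ with a
constant regression function, $Y\ge0$ and $\Prob(Y>y)\le\omega(y)$ for all
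$y\ge1$, with the following property. For the checkerboard approximation with
$N(n)=\lfloor n^s\rfloor$, $0<s<\frac12$, the points of divergence contain a
dense $G_\delta$-subset of $(0,1)$.
\end{proposition}

\begin{proof}
Put $z_m=4^{m^2}$ for $m\ge0$. Choose integers $5\le k_1<k_2<\cdots$ so large
that
\[
2^{-k_m}\le\omega(z_0+\dots+z_m)\qquad\text{and}\qquad
\ell_{k_m}:=2^mz_{m-1}2^{-k_m}\le1,
\]
and define $G$ by eq.~\eqref{eq:stairs}. For
$z_0+\dots+z_{m-1}\le y\le z_0+\dots+z_m$ we have
$\Gb(y)\le2^{-k_m}\le\omega(y)$, which is the tail bound.

Let $u_1,u_2,\dots$ list every rational number in $(0,1)$ infinitely often. Let
$\Gamma_{k_m}\subseteq\I$ be a closed interval of length
$\ell_{k_m}\ge h_{k_m}$ that has $u_m$ in its interior. By
\eqref{eq:stairsbounds}, for $k=k_m$,
\[
\gamma_k/\ell_k\le3\cdot2^{-m},\qquad
a_k/\ell_k\ge2^{-m-5}z_m/z_{m-1}=2^{3m-7}.
\]
So Lemmas~\ref{lem:construct} and~\ref{lem:diverge} apply. The points that are
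interior to infinitely many $\Gamma_{k_m}$ form a $G_\delta$-set, and it contains
all rational numbers in $(0,1)$.
\end{proof}

\begin{remark}
Take $\omega(y)=\exp(-y^2)$ and $N(n)=\lfloor n^s\rfloor$. For the resulting
sub-Gaussian model, Bernstein regression is strongly consistent at every
$x\in(0,1)$ by Theorem~\ref{thm:dim}(i). Checkerboard regression is strongly
consistent outside a set of dimension zero, but diverges at a typical point in
the sense of Baire.
\end{remark}

\begin{remark}
All our examples have continuous kernels. By Theorems 3.1, 4.3 and 5.6 of
\citet{schaerer26}, the estimated conditional distribution functions therefore
converge uniformly in these examples, and quantile regression is consistent. The
failure lies entirely in the tails. Resolutions beyond the admissible range and
data-driven resolutions are not covered by our results.
\end{remark}

\begin{thebibliography}{99}

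\bibitem[Ansari and Wiesel(2026)]{ansari26}
J.~Ansari and J.~Wiesel. Dependence measures via adapted optimal transport:
stability and rates of convergence. arXiv:2606.07354, 2026.

\bibitem[Blackwell and Dubins(1963)]{blackwell63}
D.~Blackwell and L.~E. Dubins. A converse to the dominated convergence theorem.
\emph{Illinois J. Math.}, 7:508--514, 1963.

\bibitem[Falconer(2003)]{falconer03}
K.~Falconer. \emph{Fractal Geometry: Mathematical Foundations and Applications}.
Wiley, 2nd edition, 2003.

\bibitem[Gy\"orfi et~al.(2026)]{gyorfi26}
L.~Gy\"orfi, V.~G. Pestov, H.~Walk and R.~Weiss. On $k$-nearest-neighbor
regression in metric spaces. arXiv:2610.41896, 2026.

\bibitem[Hoeffding(1963)]{hoeffding63}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[Janssen et~al.(2012)]{janssen12}
P.~Janssen, J.~Swanepoel and N.~Veraverbeke. Large sample behavior of the
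Bernstein copula estimator. \emph{J. Statist. Plann. Inference},
142:1189--1197, 2012.

\bibitem[Janssen et~al.(2016)]{janssen16}
P.~Janssen, J.~Swanepoel and N.~Veraverbeke. Bernstein estimation for a copula
derivative with application to conditional distribution and regression
functionals. \emph{TEST}, 25:351--374, 2016.

\bibitem[Kaiser and Trutschnig(2025)]{kaiser25}
H.~Kaiser and W.~Trutschnig. Mean and quantile regression in the copula setting:
properties, sharp bounds and a note on estimation. arXiv:2510.03804, 2025.

\bibitem[Kozek et~al.(1998)]{kozek98}
A.~S. Kozek, J.~R. Leslie and E.~F. Schuster. On a universal strong law of large
numbers for conditional expectations. \emph{Bernoulli}, 4:143--165, 1998.

\bibitem[Noh et~al.(2013)]{noh13}
H.~Noh, A.~El~Ghouch and T.~Bouezmarni. Copula-based regression estimation and
inference. \emph{J. Amer. Statist. Assoc.}, 108:676--688, 2013.

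\bibitem[Olshen(2007)]{olshen07}
R.~A. Olshen. Tree-structured regression and the differentiation of integrals.
\emph{Ann. Statist.}, 35:1--12, 2007.

\bibitem[Sch\"arer and Trutschnig(2026)]{schaerer26}
K.~Sch\"arer and W.~Trutschnig. Estimating conditional distributions via Sklar's
theorem and empirical checkerboard approximations, with consequences to
nonparametric regression. arXiv:2602.01144, 2026.

\bibitem[Stein(1969)]{stein69}
E.~M. Stein. Note on the class $L\log L$. \emph{Studia Math.}, 32:305--310, 1969.

\bibitem[Stein and Weiss(1971)]{steinweiss71}
E.~M. Stein and G.~Weiss. \emph{Introduction to Fourier Analysis on Euclidean
Spaces}. Princeton University Press, 1971.

\bibitem[Walk(2008)]{walk08}
H.~Walk. A universal strong law of large numbers for conditional expectations via
nearest neighbors. \emph{J. Multivariate Anal.}, 99:1035--1050, 2008.

\end{thebibliography}

\end{document}
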